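# Worst-Case Limits of Merging Linear Models on Fully Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip learning merges models as they travel, so that after $t$ levels of merging a model can depend on $2^t$ records. One would like such a model to be about as good as one trained on all of these records. We show that, in the worst case, no merge rule with short messages achieves this. Consider any binary tree of height $t$ whose leaves hold independent records from one distribution, and whose vertices compute arbitrary messages of $B\le 2^t$ bits. There is a distribution in dimension $t^{O(\log t)}$ on which the output misses the optimum of the SVM objective by at least $B^{-O(1)}t^{-O(\log t)}$, even with constant regularization. Sequential Pegasos reaches $O(t2^{-t})$ on $2^t$ records. There is also a separable distribution in dimension $t^{O(1)}$ on which the output, if it is a linear classifier, has error at least $(tB)^{-O(1)}$. Both bounds allow messages far longer than a model, and both extend to $t$ cycles of uniform push gossip among at least $4^{t+3}$ nodes. On the same separable distributions, messages of polynomial size suffice to build a majority vote with error $2^{-\Omega(t/\log t)}$.

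**Keywords:** gossip; model merging; mergeable summaries; support vector machines; voting; lower bounds

## I. Introduction

When every node of a network holds a single record, no node can learn a useful model alone. A model can be trained by sending it on a random walk, but then it sees only one record per communication step.

Ormándi, Hegedűs and Jelasity [1] proposed to run many walks at once and to merge models that meet. The number of records behind a model then doubles in each cycle, while the message size stays fixed. Averaging linear models is equivalent to a weighted vote, so they interpreted the merged model as a *virtual ensemble* of exponential size. This interpretation is exact for the Adaline perceptron. For the support vector machine (SVM) they supported it by experiments, and their theoretical bound has the order $\log t/t$ of a single walk.

This leaves open how much merging can achieve. Averaging is only one possible rule, and a message could also carry gradients, curvature, support vectors or sketches. For squared loss, $O(d^2)$ numbers suffice to merge datasets in $\mathbb R^d$ without any loss. For the SVM, a sequential learner gets nearly the full value of its records while storing one vector. It is therefore natural to expect that some rule with messages of polynomial size turns $2^t$ independent records into exponentially small error.

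We show that this is false in the worst case. Our contributions are the following.

1. We prove lower bounds for arbitrary merge rules. On a balanced tree with $n$ independent records, and with messages polynomial in the dimension and in $\log n$, the error in the SVM objective can be as large as $(\log n)^{-O(\log\log n)}$. Sequential learning achieves $O(\log n/n)$. On separable data, the classification error of a merged linear model can be as large as $(\log n)^{-O(1)}$. The dimensions of the hard distributions are $(\log n)^{O(\log\log n)}$ and $(\log n)^{O(1)}$, respectively.
2. We transfer these bounds to the first $\frac12\log N-3$ cycles of uniform push gossip among $N$ nodes.
3. We show that on separable data a merge tree can build a majority vote whose error falls exponentially with the height. An actual ensemble can thus be almost exponentially more accurate than any virtual ensemble that is represented by one linear model.

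The lower bounds are unconditional and allow unlimited local computation.

Section II defines the model and Section III reviews related work. Section IV explains the idea of the lower bound. Section V proves a general limitation of merge trees, and Section VI applies it to linear models. Section VII treats voting, and Section VIII concludes.

## II. Merging over Fully Distributed Data

Records $(x,y)\in\mathbb R^d\times\{-1,1\}$, with $\|x\|\le1$, are drawn independently from a distribution $P$. We evaluate a linear model $w$ by its classification error and by the SVM objective:
$$\operatorname{err}(w)=\Pr\big(y\langle w,x\rangle\le0\big),\qquad f(w)=\frac\lambda2\|w\|^2+\mathbb E\max\{0,1-y\langle w,x\rangle\}.$$
The distribution is *separable* if some $w$ has error zero. It has *margin* $\gamma$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. Logarithms have base 2.

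A **$(t,B)$-merge learner** is a binary tree of height at most $t$ that operates as follows.

- Each leaf holds its own record and passes it to its parent.
- Each internal vertex other than the root sends $B$ bits, which are an arbitrary function of its two inputs.
- The root applies an arbitrary function to its two inputs and outputs the result.

Different vertices may use different functions. The tree and the functions may depend on shared randomness that is independent of the records.

This model includes every mergeable summary evaluated on a balanced tree. It imposes no privacy requirement, so messages may contain raw records. The weighted vote $\operatorname{sgn}\sum_i\langle w_i,x\rangle$ of [1] is a single linear model, and is therefore covered by our lower bounds.

## III. Background and Related Work

*Merging.* Mergeable summaries were studied systematically in [4]. Feldman et al. [5] showed that merging can simulate streaming for total symmetric functions, but not for promise problems. Andoni et al. [6] proved space lower bounds for SVMs in streams. The hard inputs in [5], [6] are arranged adversarially. With independent records the sequential problem is easy: Pegasos [2] stores one vector, and its expected objective error after $n$ records is $O(\log n/(\lambda n))$ [3].

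*Learning on trees and by gossip.* The Cascade SVM [7] passes support vectors up a tree, and the Radon machine [8] aggregates models geometrically. Hinnenthal et al. [9] solve LP-type problems of dimension $d$ in $O(d\log N)$ gossip rounds. These are upper bounds for particular algorithms.

*Lower bounds on parallel learning.* Depth lower bounds for convex optimization [10], [11] restrict access to the objective to an oracle, and the multi-round bounds of [12] restrict the form of the updates. Kearns et al. [14] prove depth bounds for networks in which features are split among agents that pass on predictions. Dagan and Feldman [13] prove exponential sample bounds for linear models when users send one private or very short message directly to a server. In our model a message may hold polynomially many complete records, and it is processed again at every level. To our knowledge, no superpolynomial sample bound for linear models was known in this setting.

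*Memory and samples.* Raz [15] proved that parity learning needs large memory or exponentially many samples. Garg et al. [16] showed that weakening the signal increases the memory requirement. Such theorems rule out sequential learners too, so they cannot be applied directly to a problem that Pegasos solves.

*Tools.* Hiding a chain that must be uncovered in order goes back to Nemirovski [10]. Masking one secret by another is used in [17]. Lemma 1 is the decomposition into dense sources of [18], [19], and the approximation by nonnegative juntas is inspired by [18]. Our features come from the Sherali–Adams relaxation [20] and the multilinear extension code. The voting algorithm adapts boosting by filtering [21] and Clarkson's reweighting [22]. The new parts are the induction of Section V, which loses nothing in message size from level to level, and the encoding of Section VI.

## IV. The Lower Bound: the Basic Idea

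The distribution hides a sequence of keys $v_1,\dots,v_{t+1}$, of which only the first is known. A record of level $j$ contains a random *lock* and a random claim about $v_{j+1}$. Each key opens a small fraction of the locks. We remove certain records whose claim is false and whose lock is opened by $v_j$.

A learner that knows $v_j$ can select the records opened by $v_j$ and read off $v_{j+1}$. A learner that does not know $v_j$ cannot tell which records are worth keeping. We will show that each level of merging advances by at most one key, although the tree has exponentially many leaves.

We then write the records as linear constraints, so that every accurate linear model reveals $v_{t+1}$. A direct encoding loses a polynomial factor in the margin at each level. For the SVM objective we avoid this loss with an error-correcting code.

## V. One Key per Merge

Let $t\ge2$. Let $V$ be a finite set of keys and $\Xi$ a finite set of locks. The key $v$ opens the locks in $W_v\subset\Xi$. We assume that a uniform lock $\xi$ satisfies
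$$\Pr(\xi\in W_v)=\tau,\qquad \Pr(\xi\in W_v\cap W_{v'})=\tau^2\quad(v\ne v'),\tag{1}$$
and that
$$\log|V|\ge128t^3,\qquad \tau\le\frac1{8(B+\log|V|)}.\tag{2}$$

The key $v_1$ is fixed, and $v_2,\dots,v_{t+1}$ are independent and uniform. Consider a deterministic $(t,B)$-merge learner. Each leaf either holds a constant, or has a *level* $j\in\{1,\dots,t\}$ and a Boolean predicate of $(v_j,v_{j+1})$. The leaf is *censored* if its predicate holds. Given the keys, the nonconstant leaves receive independent locks. The lock is uniform on $\Xi\setminus W_{v_j}$ at a censored leaf of level $j$, and uniform on $\Xi$ otherwise.

**Proposition 1.** *Let $\mathcal E_v$, $v\in V$, be sets of outputs such that each output belongs to at most $\alpha|V|$ of them. Then the output of the root lies in $\mathcal E_{v_{t+1}}$ with probability at most $4\alpha+0.01$.*

Throughout the proof we use the parameters
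$$R=5t^2,\quad \Lambda=2^{(t+1)(R+1)},\quad \eta=|V|^{-1/2},\quad H=B+\log(1/\eta),\quad \rho=\frac\tau{1-\tau}.$$
There are at most $\Lambda$ sets of at most $R+1$ leaves. By (2),
$$\Lambda^6\eta\le\Lambda^{-1}\le2^{-R-1},\qquad H\tau\le\tfrac18,\qquad(1+\rho)^{2H}\le2.\tag{3}$$

Put $g(\xi,v)=-1$ if $\xi\in W_v$, and $g(\xi,v)=\rho$ otherwise. A censored lock has density $1+g$ with respect to the uniform distribution. For a set $S$ of leaves, write $g_S=\prod_{\ell\in S}g(\xi_\ell,v)$. By (1), if $S\neq\emptyset$, then the functions $g_S(\cdot,v)$ for different $v$ are orthogonal. They are bounded by 1 in absolute value.

### A. What a Message Remembers

Let $\xi=(\xi_\ell)$ be independent uniform locks on some set of leaves. Let $K^0(m\mid\xi)$ be a probability kernel that produces a message $m$, and let $\pi$ be the joint law of $(m,\xi)$.

A *memory of order $a\in\{1,2\}$* for $K^0$ assigns to each pair $(m,\xi)$ a set $I(m,\xi)$ of at most $aH$ leaves. We require that the pairs can be partitioned into a remainder of $\pi$-measure at most $a\eta$ and into *cells* such that:

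- on each cell, $m$, $I$ and $\xi_I$ are constant;
- conditioned on a cell, $\xi_S$ has density at most $2^{|S|}$ for every $S$ disjoint from $I$.

**Lemma 1.** *A kernel with at most $2^B$ messages has a memory of order 1. If two kernels on disjoint sets of leaves have memories $I_1,I_2$ of order 1, then $I_1\cup I_2$ is a memory of order 2 for their product.*

*Proof.* Fix $m$, and let $\mu$ be the restriction of $\pi(m,\cdot)$ to the vectors not yet assigned to a cell. Write $|\mu|$ for its mass. While $|\mu|\ge\eta2^{-B}$, choose a maximal set $I$ for which some value $b$ satisfies
$$\mu(\xi_I=b)\ge|\mu|\,(2/|\Xi|)^{|I|}.$$
The empty set qualifies, so such a set exists. Make the unassigned vectors with $\xi_I=b$ a cell.

Maximality gives the density condition. Since $\mu(\xi_I=b)\le|\Xi|^{-|I|}$, we have $2^{|I|}\le2^B/\eta$, that is, $|I|\le H$. When the process stops, the unassigned mass over all $m$ is at most $\eta$, and we put $I=\emptyset$ there. For the second claim, take products of cells. ∎

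Fix a memory $I$ of either order. For a nonnegative kernel $K(m\mid\xi,v)$ and a set $Z$ of leaves, define two signed measures on messages:
$$\operatorname{Mem}[K](m)=\mathbb E_\xi\Big[K(m\mid\xi,v)\prod_{\ell\in Z\cap I(m,\xi)}\big(1+g(\xi_\ell,v)\big)\Big],$$
$$\operatorname{Low}[K](m)=\mathbb E_\xi\Big[K(m\mid\xi,v)\sum_{S\subseteq Z,\ |S|\le R}g_S\Big].$$
The first censors only the remembered leaves of $Z$. By (3), its product lies in $[0,2]$. The second keeps the low-order effects of censoring all of $Z$, and does not depend on $I$. We measure differences by
$$\|F\|_*=\mathbb E_v\max_Z\|F\|_1,$$
where $v$ is uniform.

Call $K$ *simple* with respect to $K^0$ if
$$K(m\mid\xi,v)=\sum_{i\le\Lambda^4}\mu_i(m\mid\xi)\,\chi_i(v),\qquad \chi_i(v)\in\{0,1\},\quad\mu_i\ge0,\quad\sum_i\mu_i\le4K^0.$$

**Lemma 2.** *We have*
$$\Gamma:=\mathbb E_\pi\mathbb E_v\sum_{S\subseteq I,\ |S|=R+1}|g_S|\le2^{-R}.$$
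*If $K$ is simple, then $\|\operatorname{Mem}[K]-\operatorname{Low}[K]\|_*\le14\cdot2^{-R}$.*

*Proof.* For fixed $S$, the function $\xi\mapsto\mathbb E_v|g_S|$ has mean $(2\tau)^{|S|}$. By (1), it is an average of $|V|$ pairwise independent variables in $[0,1]$, so its standard deviation is at most $\eta$. Summing the means over $S\subseteq I$ and the deviations over all $S$ gives
$$\Gamma\le(4H\tau)^{R+1}+\Lambda\eta\le2^{-R}.$$

For the second claim, expand the product in $\operatorname{Mem}$. The weights in $\operatorname{Mem}$ and $\operatorname{Low}$ differ by
$$\sum_{S\subseteq Z\cap I,\ |S|>R}g_S\;-\sum_{S\subseteq Z,\ |S|\le R,\ S\not\subseteq I}g_S.\tag{4}$$
Order the leaves and group the sets in the first sum by their first $R+1$ elements. Each group sums to a term $g_S$ with $|S|=R+1$, multiplied by a product in $[0,2]$. As $K\le4K^0$, the first sum contributes at most $8\Gamma$.

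On the remainder, the second sum contributes at most $8\Lambda\eta$. Now fix a cell $\mathcal C$, an index $i$, and a set $S\not\subseteq I$ of size at most $R$. Put $S'=S\setminus I$. For given $v$, the factor $\chi_i(v)g_{S\cap I}$ is constant on the cell and has absolute value at most 1. The contribution is therefore at most $|\langle\psi,g_{S'}(\cdot,v)\rangle|$, whatever $Z$ is. Here $\psi$ is the density of $\xi_{S'}$ under the measure defined by $\mu_i$ on $\mathcal C$.

The function $\psi$ does not depend on $v$, and $0\le\psi\le4\cdot2^R\pi(\mathcal C)$. By Bessel's inequality and Cauchy–Schwarz,
$$\mathbb E_v|\langle\psi,g_{S'}(\cdot,v)\rangle|\le\eta\|\psi\|_2\le4\cdot2^R\eta\,\pi(\mathcal C).$$
Summing over $\mathcal C$, $i$ and $S$ gives at most $4\Lambda^6\eta$. By (3), the three contributions total at most $14\cdot2^{-R}$. ∎

### B. Induction over the Levels

Fix a level $j$ and arbitrary values of all locks of higher levels. For a vertex $u$ and a set $Z$ of leaves of level $j$, let $\nu^j_u(Z)$ be the law of the message of $u$ when lower levels have their true distribution and exactly the leaves in $Z$ are censored at level $j$. This law depends on the keys only through $v_1,\dots,v_j$.

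A *junta* for $(u,j)$ is an expression
$$J(Z)=\sum_{S,U}\mu_{S,U}\,\mathbf 1[S\subseteq Z,\ U\cap Z=\emptyset].$$
Here $S$ and $U$ range over sets of at most $R$ leaves of level $j$. The $\mu_{S,U}$ are nonnegative measures on messages with $\sum_{S,U}\mu_{S,U}\le2\nu_u^j(\emptyset)$. They may depend on $v_1,\dots,v_j$ and on the fixed locks below $u$.

**Lemma 3.** *Let $1\le j\le t$, and let $u$ be a non-root vertex of height less than $j$. For every value of the higher locks there is a junta with*
$$\mathbb E_{v_1,\dots,v_j}\max_Z\|\nu_u^j(Z)-J(Z)\|_1\le\delta_j:=\big(3^{(t+3)(j-1)}-1\big)2^{-R}.$$

*Proof.* Every leaf has an exact junta. This is trivial unless the leaf $\ell$ has level $j$. In that case, let $\mu_{\emptyset,\emptyset}$ and $\mu_{\emptyset,\{\ell\}}$ be the restrictions of the uniform measure to $\Xi\setminus W_{v_j}$ and to $W_{v_j}$, and let $\mu_{\{\ell\},\emptyset}=\rho\mu_{\emptyset,\emptyset}$. In particular, the lemma holds for $j=1$.

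Assume it for $j$, and fix the locks above level $j+1$. Let $\xi$ denote the locks of level $j+1$, and put $v=v_{j+1}$. All objects below may depend on $v_1,\dots,v_j$, and $\|\cdot\|_*$ now averages over these keys as well. Let $Z_j(v)$ be the true set of censored leaves of level $j$. With $\xi$ held fixed, put
$$K_u(\cdot\mid\xi,v)=\nu_u^j(Z_j(v)),\qquad K^0_u(\cdot\mid\xi)=\nu_u^j(\emptyset).$$
Then
$$\nu_u^{j+1}(Z)=\mathbb E_\xi\Big[K_u\prod_{\ell\in Z}\big(1+g(\xi_\ell,v)\big)\Big].$$

Choose a memory $I_u$ of order 1 for $K_u^0$, on the leaves of level $j+1$ below $u$. It does not depend on $v$. At a leaf, take $I_u=\{u\}$ if $u$ has level $j+1$, and $I_u=\emptyset$ otherwise. Define
$$e_u=\|\nu_u^{j+1}-\operatorname{Mem}[K_u]\|_*.$$
At leaves, $e_u=0$.

*Step 1: only remembered leaves matter.* Let $u$ be an internal non-root vertex of height at most $j$, with children $1$ and $2$. Write $F$ for the map on measures induced by its merge function. This map does not increase $\|\cdot\|_1$.

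By induction the children have juntas $J_1,J_2$ for level $j$. Put
$$K=K_1\otimes K_2,\qquad \widetilde K=J_1(Z_j(v))\otimes J_2(Z_j(v)).$$
Juntas have mass at most 2. Averaging over the keys and over uniform $\xi$, we obtain
$$\mathbb E\|K-\widetilde K\|_1\le3\delta_j.\tag{5}$$
Each junta has at most $\Lambda^2$ terms, whose measures do not depend on $v$. Hence $\widetilde K$ is simple with respect to $K_1^0\otimes K_2^0$, and $F\widetilde K$ is simple with respect to $K_u^0$.

Let $\operatorname{Mem}'$ be formed with the memory $I_1\cup I_2$, so that $\operatorname{Mem}'[K]=\operatorname{Mem}[K_1]\otimes\operatorname{Mem}[K_2]$. Consider the chain
$$F\operatorname{Mem}'[K]\approx F\operatorname{Mem}'[\widetilde K]\approx F\operatorname{Low}[\widetilde K]=\operatorname{Low}[F\widetilde K]\approx\operatorname{Mem}[F\widetilde K]\approx\operatorname{Mem}[K_u].$$
The first and last approximations cost at most $6\delta_j$ each, by (5) and $FK=K_u$. The other two cost at most $14\cdot2^{-R}$ each, by Lemma 2. This chain replaces the two memories of the children by the single memory of the parent.

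We also have $\nu_u^{j+1}=F(\nu_1^{j+1}\otimes\nu_2^{j+1})$, and $\operatorname{Mem}[K_1]$ has mass at most 2. Therefore
$$e_u\le e_1+2e_2+12\delta_j+28\cdot2^{-R}.$$
Induction on the height gives $e_u\le3^t(6\delta_j+14\cdot2^{-R})$.

*Step 2: few remembered locks are opened.* Let $O=\{\ell\in I_u:\xi_\ell\in W_v\}$. Then
$$\prod_{\ell\in Z\cap I_u}\big(1+g(\xi_\ell,v)\big)=\sum_{S\subseteq I_u}\rho^{|S|}\,\mathbf 1[S\subseteq Z,\ O\cap Z=\emptyset].$$
For $|S|,|U|\le R$ define
$$\mu_{S,U}(m)=\rho^{|S|}\,\mathbb E_\xi\big[K_u(m\mid\xi,v)\,\mathbf 1[S\subseteq I_u,\ O=U]\big].$$
These measures sum to at most $2\mathbb E_\xi K_u=2\nu_u^{j+1}(\emptyset)$, so they form a junta for $(u,j+1)$.

This junta is $\operatorname{Mem}[K_u]$ with two kinds of terms omitted. Those with $|S|>R$ have mass at most $\sum_{i>R}(H\rho)^i\le2^{-R}$. For those with $|O|>R$, note that some set of $R+1$ remembered leaves then has $|g_S|=1$. By (5) and $F\widetilde K\le4K_u^0$, their expected mass is at most $2(3\delta_j+4\Gamma)$.

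The total error is at most
$$3^t(6\delta_j+14\cdot2^{-R})+6\delta_j+9\cdot2^{-R}\le3^{t+3}(\delta_j+2^{-R})-2^{-R}=\delta_{j+1}.\qquad∎$$

*Proof of Proposition 1.* Apply Lemma 3 with $j=t$ to the two children of the root. Up to an expected error of $3\delta_t<0.01$, the joint law of their messages is a product of two juntas. This product is at most $4\,\nu_1^t(\emptyset)\otimes\nu_2^t(\emptyset)$. The probability measure $\nu_1^t(\emptyset)\otimes\nu_2^t(\emptyset)$ does not depend on $v_{t+1}$, so under it the output lies in $\mathcal E_{v_{t+1}}$ with probability at most $\alpha$. ∎

## VI. Merging Linear Models

Fix $t\ge2$ and $1\le B\le2^t$. We build two families of distributions in parallel, the *plain* family and the *coded* family.

### A. The Distributions

*Keys and locks.* Let $D=2^\kappa$ be the smallest power of two with $D\ge128t^3$. Choose a prime $Q\in[D,2D]$, and let $r$ be the least integer with $Q^r\ge8(B+D\log Q)$. Put $c=rD^2Q^4$. Since $r=O(t)$, we have $c=t^{O(1)}$.

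The keys are $V=\{0,\dots,Q-1\}^D$, and $v_1=0$. A lock is a pair
$$(A,b)\in\{0,\dots,Q-1\}^{r\times D}\times\{0,\dots,DQ^2-1\}^r.$$
It is opened by $v$ if $Av\equiv b\pmod Q$. Conditions (1) and (2) hold with $\tau=Q^{-r}\ge(tB)^{-O(1)}$. Moreover, a uniform lock satisfies $Av=b$ over the integers with probability $(DQ^2)^{-r}\ge\tau^3$.

*Probes.* A probe is one of the functions $C_h:V\to\{0,\dots,p-1\}$, $h\in\mathcal P$, defined as follows.

- In the plain family, $p=Q$ and the probes are the $D$ coordinates. We put $\iota=(1+c)^{-t}/10$.
- In the coded family, $p$ is a prime between $14tc\kappa$ and $28tc\kappa$, and $\mathcal P=\mathbb F_p^\kappa$. We index the coordinates of $v$ by $\{0,1\}^\kappa$, and $C_h(v)$ is the value at $h$ of their multilinear interpolant over $\mathbb F_p$. We put $\iota=1/p$.

In both families the coordinates are among the probes, and each probe is a nonzero linear form modulo $p$. Hence, for uniform $v$,
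$$\Pr(C_h(v)=s)\le1/Q.\tag{6}$$
Put $\sigma=\iota/p^3$.

*Features.* We consider real functions of a variable key sequence $u=(u_1,\dots,u_{t+1})\in\{0\}\times V^t$. An *atom* is the indicator of a conjunction of three conditions of the form $C_h(u_j)=s$, with repetitions allowed. There are
$$d=\big((t+1)|\mathcal P|p\big)^3$$
atoms. A function is *local* if it is determined by three probe values. A local function is a combination of at most $p^3$ atoms, with its own values as coefficients.

Let $\Phi(u)\in\{0,1\}^d$ list the atoms at $u$. For each function $z$ in the span of the atoms, there is a unique vector $[z]$ in the span of the $\Phi(u)$ such that
$$\langle[z],\Phi(u)\rangle=z(u)\quad\text{for all }u.$$
It is the orthogonal projection of any coefficient vector of $z$, and it depends linearly on $z$.

*Records.* Given the true keys $\mathbf v=(v_1,\dots,v_{t+1})$, we draw a function $z$ of one of two kinds, each with probability $1/2$.

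- A *guard* is chosen uniformly from the $d+1$ functions $1$ and $\sigma+e$, where $e$ is an atom.
- For a *link*, choose $j\le t$, probes $h,h'$ and values $s,s'$ uniformly. Draw a lock $(A,b)$ of level $j$, censored if $C_h(v_j)=s$ and $C_{h'}(v_{j+1})\ne s'$. Put
$$z(u)=\sigma+\mathbf 1[C_h(u_j)=s]\Big(\|Au_j-b\|^2-\mathbf 1[C_{h'}(u_{j+1})\ne s']\Big).\tag{7}$$

Expanding the square writes a link as a sum of local functions. The maximum absolute values of its quadratic, linear and constant terms add up to at most $c$, $2c$ and $c$, and the other two terms are at most 1 each. Thus every guard and link has $\|[z]\|\le M:=6cp^3$. The record is $(x,y)=(y[z]/M,\,y)$, where $y$ is a uniform sign. We call its distribution $P_{\mathbf v}$.

Every function that can be drawn satisfies $z(\mathbf v)\ge\sigma$. Indeed, the negative term in (7) is present at $u=\mathbf v$ only if the lock is censored, and then $Av_j-b$ is a nonzero integer vector. Hence $\Phi(\mathbf v)$ separates $P_{\mathbf v}$ with margin
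$$\gamma=\sigma/(M\sqrt d).\tag{8}$$

### B. Classification Error

For a model $w$, define the linear functional $L(z)=\langle w,[z]\rangle$. The model classifies a record correctly exactly when $L(z)>0$. Put
$$a_{j,h}(u)=\mathbf 1[C_h(u_j)=C_h(v_j)],\qquad G_j=\frac1{|\mathcal P|}\sum_ha_{j,h},\qquad \varepsilon=\frac{\tau^3}{4d}.$$

**Lemma 4.** *If $\operatorname{err}(w)<\varepsilon$ under $P_{\mathbf v}$, then $L$ is positive on all guards and $L(G_{t+1})\ge L(1)/2$.*

*Proof.* Each guard has probability at least $\varepsilon$, so $L$ is positive on it. Rescale $w$ so that $L(1)=1$. Every atom then has $L(e)>-\sigma$, and so
$$L(z)\ge-\iota\max z\quad\text{for every nonnegative local }z.\tag{9}$$

Fix $j,h,h'$. The links with $s=C_h(v_j)$, $s'=C_{h'}(v_{j+1})$ and $Av_j=b$ are uncensored, and their total probability is at least $\tau^3/(2t|\mathcal P|^2p^2)\ge\varepsilon$. So $L$ is positive on one of them. Write $a=a_{j,h}$, $a'=a_{j+1,h'}$ and $\Delta=u_j-v_j$. For this link,
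$$0<\sigma+L(a\|A\Delta\|^2)-L(a)+L(aa').$$
By (9), $L(aa')\le L(a')+\iota$. For any coordinates $i,i'$, the function
$$a\cdot\big(rQ^4(1-a_{j,i})-(A^{\mathsf T}A)_{ii'}\Delta_i\Delta_{i'}\big)$$
is local and takes values in $[0,2rQ^4]$. Applying (9) and summing over $i,i'$ gives
$$L(a\|A\Delta\|^2)\le\frac cD\sum_iL\big(a(1-a_{j,i})\big)+2c\iota.$$
Averaging over $h$ and $h'$, we obtain
$$L(G_{j+1})\ge L(G_j)-\frac cD\sum_iL\big(G_j(1-a_{j,i})\big)-4c\iota.\tag{10}$$
Also $L(G_1)=1$, because $u_1=v_1=0$.

*Plain family.* By (9), $L(G_j(1-a_{j,i}))\le L(1-a_{j,i})+\iota$. Thus (10) gives
$$1-L(G_{j+1})\le(1+c)\big(1-L(G_j)\big)+5c\iota,$$
and hence $1-L(G_{t+1})\le5\iota(1+c)^t=1/2$.

*Coded family.* Fix $j$ and a coordinate $i\in\{0,1\}^\kappa$, and write $\bar a_h=1-a_{j,h}$. For a point $h$ on an axis-parallel line $\mathcal L\subset\mathbb F_p^\kappa$, consider
$$\frac1p+\bar a_i\Big(\frac1p\sum_{h'\in\mathcal L}\bar a_{h'}-\bar a_h\Big).\tag{11}$$
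A multilinear polynomial is affine on $\mathcal L$, so (11) is determined by the probe $i$ and two probes on $\mathcal L$. It is therefore local. A nonzero affine function vanishes at no more than one point, so (11) takes values in $[0,2]$.

For $0\le l\le\kappa$, let $\beta_l$ be the average of $L(\bar a_i\bar a_h)$ over the points $h$ that agree with $i$ in the last $\kappa-l$ positions. Apply (9) to (11) for lines in direction $l$, and average over the points that define $\beta_{l-1}$. This gives $\beta_l\ge\beta_{l-1}-3/p$. Since $\beta_0=L(\bar a_i)$ and $\beta_\kappa=L(\bar a_i(1-G_j))$,
$$L(G_j\bar a_i)=\beta_0-\beta_\kappa\le3\kappa/p.$$
Now (10) yields $L(G_{t+1})\ge1-7tc\kappa/p\ge1/2$. ∎

**Theorem 1 (classification).** *There is an absolute constant $C$ such that, for all $t\ge2$ and $1\le B\le2^t$, the following finite families of distributions exist.*

*(a) Separable distributions in dimension at most $t^C$, with a threshold $\varepsilon\ge(tB)^{-C}$.*

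*(b) Distributions in dimension at most $t^{C\log t}$ with margin $t^{-C\log t}$, with a threshold $\varepsilon\ge B^{-C}t^{-C\log t}$.*

*For every $(t,B)$-merge learner that outputs a linear model $w$, each family contains a distribution under which $\operatorname{err}(w)\ge\varepsilon$ with probability at least $0.97$.*

*Proof.* We use the plain family for (a) and the coded family for (b). In the first, $d=t^{O(1)}$. In the second, $p=t^{O(1)}$, $\kappa=O(\log t)$ and $\sigma=p^{-4}$. The bounds on the dimension, margin and threshold follow from the definitions and (8).

Draw the keys at random. Condition on the randomness of the learner and on every choice made in generating the records except the locks. All of this is independent of the keys, so we are in the setting of Section V.

Let $\mathcal E_{v_{t+1}}$ be the set of models that satisfy the conclusion of Lemma 4. It depends on no other key. Fix a model that is positive on the guards, normalized to $L(1)=1$. For uniform $v_{t+1}$, the variable $L(G_{t+1})+\sigma$ is nonnegative. By (6), its mean is at most
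$$\frac1{|\mathcal P|}\sum_h\frac1Q\sum_s\Big(L\big(\mathbf 1[C_h(u_{t+1})=s]\big)+\sigma\Big)=\frac{1+p\sigma}Q\le\frac2Q.$$
By Markov's inequality, Proposition 1 applies with $\alpha=4/Q$. Hence
$$\Pr(\operatorname{err}(w)<\varepsilon)\le16/Q+0.01\le0.03.$$
This bound then holds for some fixed keys. ∎

In part (a) the margin may be exponentially small in $t$. In both parts the labels are symmetric, so adding a bias term can reduce the error of a model by at most a factor of two.

### C. The Pegasos Objective

The margin in part (b) lets us pass to a strongly convex objective.

**Theorem 2 (SVM).** *There is an absolute constant $C$ such that the following holds for all $t\ge2$, $1\le B\le2^t$ and $0<\lambda\le1/16$. There is a finite family of distributions in dimension at most $t^{C\log t}$ such that every $(t,B)$-merge learner, on some member of the family, outputs with probability at least $0.97$ a model with*
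$$f(w)-\min f\ge B^{-C}t^{-C\log t}.$$

*Proof.* Scaling the features by $\sqrt{16\lambda}$ reduces the claim to $\lambda=1/16$.

Take a record $(x,y)$ from the coded family and transform it as follows. With probability $q=\frac12-\varepsilon$, replace $x$ by $(y/4,0)\in\mathbb R^{1+d}$. Otherwise replace it by $(y,x)/2$. Write a model as $w=(2-s,w')$, and put $f_0=\frac18+\frac q2$. Substitution gives
$$f(w)\ge f_0-\frac{\varepsilon s}4+\frac{s^2+\|w'\|^2}{32}+\frac{1-q}2\,\mathbb E\max\{0,s-y\langle w',x\rangle\},\tag{12}$$
with equality if $s\ge-2$.

Let $w^\star$ be a unit vector with margin $\gamma$. For $s=2\varepsilon\gamma^2$ and $w'=sw^\star/\gamma$, the expectation vanishes, and so $\min f\le f_0-\varepsilon^2\gamma^2/4$.

Conversely, suppose that $f(w)<f_0$. Then (12) forces $s>0$. Its last term is at least $s\operatorname{err}(w')/4$, so $\operatorname{err}(w')<\varepsilon$ under the original distribution.

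A merge learner for the transformed records yields one for the original records, with output $w'$. By Theorem 1(b), on some member of the family we have $f(w)\ge f_0$ with probability at least $0.97$. The objective error is then at least $\varepsilon^2\gamma^2/4$. ∎

A sequential learner needs little memory on these distributions. A Pegasos iterate is a scaled sum of record vectors, and the atom coefficients of a record are integer multiples of $p^{-4}$ of size $t^{O(1)}$. So $O(dt)$ bits suffice to process $2^t$ records, and the expected objective error is $O(t2^{-t})$ for constant $\lambda$ [3]. For large $t$, a balanced tree with the same records, and any fixed polynomial of this memory as its message size, can be left with error $t^{-O(\log t)}$.

### D. Gossip

In *uniform push gossip*, each of $N$ nodes holds one independent record. In every synchronous cycle, each node sends $B$ bits to a uniformly random node. The message is an arbitrary function of the sender's record, of everything it received in earlier cycles, and of shared randomness. Local memory is unlimited. This covers the synchronous form of the scheme of [1], with any update and merge rules and $B$-bit models.

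**Corollary 1.** *Theorems 1 and 2 hold for the model of any given node after $t$ cycles of uniform push gossip with $N\ge4^{t+3}$, with a larger constant $C$ and with $0.95$ in place of $0.97$.*

*Proof.* Let $Y_t$ consist of the given node. Going backwards, obtain $Y_{i-1}$ from $Y_i$ by adding the nodes that send to $Y_i$ in cycle $i$. The number of added nodes is binomial with mean at most $|Y_i|$. Hence
$$\mathbb E|Y_{t-i}|\le2^i,\qquad \mathbb E|Y_{t-i-1}|^2\le4\,\mathbb E|Y_{t-i}|^2+2^i,$$
which gives $\mathbb E|Y_{t-i}|^2\le\frac32 4^i$. The probability that, for some $i$, a member of $Y_i$ sends to $Y_i$ in cycle $i$ is at most
$$\sum_{i=1}^t\mathbb E|Y_i|^2/N\le4^t/(2N)\le1/128.$$
If this does not happen, every other node of $Y_0$ influences the given node through exactly one message. These messages form a tree of depth at most $t$.

The number of children of a node is binomial with mean at most $t$, and it is independent of the later cycles in which the node joined the tree. It exceeds $k=3t+7$ with probability at most $e^t2^{-k}$. So some node has more than $k$ children with probability at most $(2e)^t2^{-k}\le1/128$.

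Outside these two events, replace each node by a balanced tree that concatenates its incoming messages, followed by a merge with its record. We obtain a merge learner of height at most $t'=t(\lceil\log k\rceil+1)=O(t\log t)$ with messages of $kB\le2^{t'}$ bits.

The schedule is independent of the data. The proofs of Theorems 1 and 2, applied to $(t',kB)$ with random keys, therefore bound the success probability by $0.03+2/128<0.05$. ∎

Message loss and delay that are independent of the data cannot help, since the protocol can simulate them.

## VII. Merging Votes

We now allow the root to output several linear models and to predict by their unweighted majority. Ties count as errors.

For a separable sample, let $\mathrm{SVM}$ denote the shortest vector $w$ with $y_i\langle w,x_i\rangle\ge1$ for all $i$. By the optimality conditions and Carathéodory's theorem, it is determined by at most $d$ of the records. Among $n+1$ records, at most $d$ are therefore misclassified when left out. So the model trained on $n$ independent records has expected error at most $d/(n+1)$.

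The learner works in stages. A message of stage $s$ consists of a list of $s$ models and a *slot*, which is either empty or holds one record. At stage 0 the list is empty and the slot holds the record of the leaf.

> **Algorithm 1.** One stage, applied to $40d+4$ independent messages.
>
> 1. Split $40d$ of the messages into four groups of $10d$. Train models $w_0,\dots,w_3$ by applying $\mathrm{SVM}$ to the nonempty slots of each group.
> 2. Append $w_0$ to the list of one further message. This is the new list.
> 3. For $i=1,2,3$, take the slot of the $i$th remaining message. If it holds a record, accept it with probability 1 if $w_i$ misclassifies it, and with probability $1/2$ otherwise.
> 4. Put the first accepted record, if there is one, in the new slot.

**Theorem 3 (voting).** *Let $k=\lfloor t/\lceil\log(40d+4)\rceil\rfloor$. There is a merge learner on the complete binary tree of height $t$, with messages of $O(d(k+1))$ records, that outputs $k$ linear models. For every separable distribution in $\mathbb R^d$, their majority vote has expected error at most $0.85^k$.*

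*Proof.* One stage takes $\lceil\log(40d+4)\rceil$ levels. Within a stage, it suffices to forward the slots and one list. Each model is stored as at most $d$ records. This gives the message size.

Let $\mathcal H_s$ be the law of a model trained on one group of messages of stage $s$. Let $q_s(x,y)$ be the probability that such a model misclassifies $(x,y)$. Define $P_0=P$ and $P_{s+1}\propto(1+q_s)P_s$. We claim that a message of stage $s$ has the following properties.

- Its list consists of independent models with laws $\mathcal H_0,\dots,\mathcal H_{s-1}$.
- Its slot is nonempty with probability at least $1/2$, and then has law $P_s$.

The first property follows because step 2 combines disjoint subtrees. For the second, a record is accepted in step 3 with probability $(1+q_s)/2$, so an accepted record has law $P_{s+1}$. The three attempts are independent, and each succeeds with probability at least $1/4$. All of them fail with probability at most $27/64<1/2$.

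The number $n$ of nonempty slots in a group is binomial, with $10d$ trials and success probability at least $1/2$. Hence
$$\mathbb E_{P_s}q_s\le\mathbb E\frac d{n+1}\le\frac{2d}{10d+1}<\frac15.$$
The vote errs only if at least $k/2$ models err. Applying Markov's inequality to $2^{\text{number of errors}}$ bounds its expected error by
$$2^{-k/2}\,\mathbb E_P\prod_{s<k}(1+q_s)=2^{-k/2}\prod_{s<k}\big(1+\mathbb E_{P_s}q_s\big)\le(1.2/\sqrt2)^k\le0.85^k.\qquad∎$$

In the plain family, $d=t^{O(1)}$ does not depend on $B$, and a record can be named with $O(t^3\log(tB))$ bits. For large $t$, the learner of Theorem 3 therefore fits within $B=t^{C'}$ bits for an absolute constant $C'$. With the same tree, message size and family of distributions, a majority of at most $t$ linear models has expected error $2^{-\Omega(t/\log t)}$. Every learner that outputs one linear model has error at least $t^{-O(1)}$ on some member of the family, although a perfect linear model exists.

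## VIII. Conclusions

We showed that the exponential number of records behind a merged linear model does not, in the worst case, yield exponentially small error. This holds for every merge rule, for independent and identically distributed records, and for messages of any size polynomial in the dimension and the height. On separable data, keeping the members of the ensemble apart restores exponential convergence in the height of the tree.

The hard distributions are specially constructed and their dimension grows with $t$. The results are therefore compatible with the speedups measured on benchmark data in [1], and they make no claim about a fixed distribution as $t\to\infty$.

Two questions remain open. The first is whether $t^{-O(\log t)}$ in Theorem 2 can be improved to $t^{-O(1)}$. The second concerns gossip after about $\frac12\log N$ cycles, when records reach a node along several paths and our argument no longer applies.
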